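# Online distributed NE seeking in strongly monotone games: each player pays only for its own delays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper asks whether a player in an online game with unknown, heterogeneous feedback delays must pay for the delays of the others. For Lipschitz, strongly monotone games with exact time-stamped gradients and a common clock, it need not. An uncoupled algorithm is given under which each player's dynamic regret against its best responses is bounded in terms of its own delays, the number $N$ of players and the total variation of the gradients. The constant is polynomial in the condition number. The algorithm knows neither the delays nor the variation, and the other players' feedback may be arbitrarily late or lost. For every in-order delay sequence and every variation budget of order at least $N$, the bound matches, up to that constant, a lower bound that holds for a player who is alone. For arbitrary delay sequences, a variant that knows the budget matches the same lower bound up to an arbitrarily small power of the player's own delays and a larger constant. On a directed network, the first algorithm pays one further term, proportional to the diameter.

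**KEYWORDS**

noncooperative games; Nash equilibrium; dynamic regret; heterogeneous delays; minimax optimality

In an online game, players choose their decisions before learning their current costs, and the Nash equilibrium (NE) moves over time. Distributed algorithms for this setting are given in Refs. [1-2], and tracking bounds for strongly monotone games in Refs. [3-4]. Feedback delays are treated in Refs. [5-6]. Su et al. [7] allow the delays to be unknown and to differ across players and rounds. For bounded delays they state a regret bound of order $T^{(5+\theta)/6}$ when the variations of the NE and of the pseudo-gradient are $\mathcal O(T^\theta)$. Their bound for each player contains the largest delay in the whole group.

The other results known to us also tie the players together. The convergence theorems of Refs. [8-9] restrict the delays of every player. The rates for asynchronous games in Ref. [10] depend on a common bound on the update gaps. In decentralized online optimization, the regret bound of Ref. [11] depends on the total delay averaged over the agents. The closest result is that of Esposito et al. [12]. In a fixed zero-sum game with player-dependent delays, they bound each player's external regret by the sum of both players' maximal backlogs, provided that the players tell each other which feedback they have received. In congestion control, scaling each user's gain by its own round-trip time is a classical idea [13], but there the aim is stability rather than regret.

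A fast player should not have to wait for a slow one. Yet it cannot ignore the slow player, whose late corrections disturb it, while its own reactions distort the slow player's measurements. This paper shows that both effects can be controlled at all time scales at once. Let $m$ be the number of players plus the normalized gradient variation. Under the assumptions of Section 1, the contributions are as follows.

1) An uncoupled algorithm gives each player $i$ best-response regret $\mathcal O(\Lambda_i(m))$, where $\Lambda_i$ is a function of that player's delays alone (Theorem 1). In particular, the regret is $\mathcal O(m\tau_{i,\max})$, where $\tau_{i,\max}$ is the player's own largest delay.

2) For a fixed condition number and variation budgets of order at least $N$, this is minimax optimal for every in-order delay sequence, for all players simultaneously (Theorem 2). For all other sequences, a variant with a known budget is optimal up to an $\varepsilon$-th power (Theorem 3).

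3) In the networked model of Ref. [7], with time stamps, bounded delays and uniform gradient variation $\mathcal O(T^\theta)$, the regret studied there is $\mathcal O(T^\theta)$, and this order is optimal (Corollary 1 and Theorem 2).

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\mathcal P_X$ is the projection onto $X$. An interval $[a,b)$ is a set of consecutive integers. For a stacked vector $z$ and a set $B$ of players, $z_B$ consists of the blocks of those players.

## 1 Preliminaries

### 1.1 Graph theory

The players $1,\dots,N$, with $N\ge2$, are the nodes of a directed graph. A message sent along an edge in one round can be used in the next. Let $\Delta_{ij}$ be the length of a shortest directed path from $i$ to $j$, and let $\Delta=\max_{i,j}\Delta_{ij}$. The graph is used only in Corollary 1 and Theorem 2.3).

### 1.2 Problem formulation

In round $t=0,\dots,T-1$, player $i$ chooses $x_{i,t}\in\mathcal M_i\subset\mathbb R^q$ and incurs the cost $J_{i,t}(x_t)$. Write $\mathcal M=\prod_i\mathcal M_i$. Let $\nabla J_{i,t}$ be the gradient in the player's own decision, and let $F_t$ stack these gradients.

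The gradient of round $s$, together with the index $s$, is *available* to player $i$ from round $s+\tau_{i,s}$ on. The delays $\tau_{i,s}\in\{1,2,\dots\}\cup\{\infty\}$ are arbitrary and are not known in advance. In the *uncoupled* model, the gradient is evaluated at the played profile $x_s$, and no messages are exchanged. In the *networked* model, it is evaluated at $x_{i,s}$ and the player's estimate of $x_{-i,s}$, as in Ref. [7].

**Assumption 1:** The graph is strongly connected, and the players know $\Delta$.

**Assumption 2:** Each $\mathcal M_i$ is nonempty, compact and convex. On $\mathcal M$, each $F_t$ is $L$-Lipschitz and $\mu$-strongly monotone, and $\|\nabla J_{i,t}\|\le G$. The players know $\mu$, $L$ and $G$, and they share the round counter.

Put $\kappa=L/\mu$, and let $x_t^*$ be the unique NE of round $t$. The gradient variation is
$$V_T=\sum_{t=0}^{T-2}\sum_{i=1}^N\max_{x\in\mathcal M}\|\nabla J_{i,t+1}(x)-\nabla J_{i,t}(x)\|.$$

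**Definition 1:** The best-response regret and the NE regret of player $i$ are
$$R^{\rm br}_{i,T}=\sum_{t<T}\Big(J_{i,t}(x_t)-\min_{y\in\mathcal M_i}J_{i,t}(y,x_{-i,t})\Big),\qquad R^{\rm ne}_{i,T}=\sum_{t<T}\big(J_{i,t}(x_{i,t},x^*_{-i,t})-J_{i,t}(x_t^*)\big).$$

The second is the regret of Ref. [7]. The first is what the player actually loses, and it bounds the regret against every sequence of alternative decisions.

**Definition 2:** The *backlog* of player $i$ on $I=[a,b)$ is
$$\sigma_i(I)=|\{s\in I:s+\tau_{i,s}\ge b\}|.$$
The interval is *blind* if $\sigma_i(I)=|I|$. Let $\Lambda_i(m)$ be the largest total backlog of at most $m$ disjoint intervals in $[0,T)$. Let $\Gamma_i(m)$ be the largest total length of at most $m$ disjoint blind intervals in $[0,T)$.

The delays of player $i$ are *in order* if $s+\tau_{i,s}$ is nondecreasing in $s$. The rounds counted by $\sigma_i(I)$ then form a blind interval, so $\Lambda_i=\Gamma_i$. In general, $\Lambda_i(2m)\le2\Lambda_i(m)$, and for every $\mathcal K\subseteq[0,T)$,
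$$\min\{m,T\}\le\Gamma_i(m)\le\Lambda_i(m)\le\min\Big\{m\tau_{i,\max},\ |\mathcal K|+m+\Big(2m\sum_{s\in[0,T)\setminus\mathcal K}(\tau_{i,s}-1)\Big)^{1/2}\Big\}.\tag{1}$$

For the first inequality, note that every single round is blind. For the last, the $j$-th latest round counted by $\sigma_i(I)$ has delay at least $j$, so $\sigma_i(I)\le\tau_{i,\max}$. Likewise, if $n\ge1$ counted rounds lie outside $\mathcal K$, then $(n-1)^2/2\le\sum_{s\in I\setminus\mathcal K}(\tau_{i,s}-1)$. The Cauchy–Schwarz inequality then gives Eq. (1).

**Remark 1:** By Eq. (1), a bound in terms of $\Lambda_i$ implies bounds in terms of the maximum delay and of the total delay [14], even when some gradients are lost. Two differences from Ref. [7] should be noted. Its gradient variation is measured along the played trajectory, whereas $V_T$ is uniform in $x$. Its update also makes no use of time stamps.

## 2 Main results

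Set
$$\eta=\frac{\mu}{L^2},\qquad \gamma=\frac1{2\kappa^2},\qquad \rho=1-\gamma,\qquad D=\frac{4G}\mu .$$
Player $i$ keeps a state $z_{i,t}\in\mathbb R^q$ and plays $x_{i,t}=\mathcal P_{\mathcal M_i}(z_{i,t})$. Define
$$\Phi_t(z)=\mathcal P_{\mathcal M}(z)-\eta F_t(\mathcal P_{\mathcal M}(z)),\qquad r_t=z_t-\Phi_t(z_t).$$
The residual $r_t$ is Robinson's normal map [15]. Its block $r_{i,t}=z_{i,t}-x_{i,t}+\eta\nabla J_{i,t}(x_t)$ can be computed by player $i$ once the gradient of round $t$ is available.

Each player works at a *level* $k\ge0$, with time scale $h_k=M^k$. Separating time scales is a classical device [16-17]. Here each player selects its scale online and may change it in both directions. The *epochs* of level $k$ are the intervals $[2nh_k,2(n+1)h_k)$, $n\ge0$. A *stay* is a maximal run of rounds spent at one level. A player measures in the first half of an epoch, and spreads one gradient step over the second half.

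**Algorithm 1** Hold-and-ramp seeking for player $i$

Input: an integer $M\ge2$ and $z_{i,0}\in\mathcal M_i$. A stay at level 0 begins at round 0. The state changes only in line 5.

During a stay at level $k$ that began at round $a$, do the following in each level-$k$ epoch $[b,b+2h_k)$ with $b\ge a$.

1. *Hold* the state in the rounds $[b,c)$, where $c=b+h_k$.
2. Before playing round $c$, let $\mathcal T=\{s\in[a,c):s+\tau_{i,s}\le c\}$.
3. If $c-a-|\mathcal T|>h_k/2$, *climb*: begin a stay at level $k+1$ at round $c$.
4. Otherwise, if $k\ge1$ and $\sum_{s\in\mathcal T}\|r_{i,s}\|^2\ge Mh_kD^2$, *descend*: begin a stay at level $k-1$ at round $c$.
5. Otherwise, *ramp*: let $g_i$ be the average of $r_{i,s}$ over $\mathcal T\cap[b,c)$, and set $z_{i,t}=z_{i,t-1}-g_i/h_k$ for $t\in[c,c+h_k)$.

The first lemma collects standard facts. Bounding best-response regret by a residual is also the approach of Ref. [18].

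**Lemma 1:** Under Assumption 2, the following hold.

1) $\Phi_t$ is a $\rho$-contraction, and its fixed point $z_t^*$ satisfies $\mathcal P_{\mathcal M}(z_t^*)=x_t^*$.

2) For every $z$, with $x=\mathcal P_{\mathcal M}(z)$ and $r=z-\Phi_t(z)$,
$$J_{i,t}(x)-\min_{y\in\mathcal M_i}J_{i,t}(y,x_{-i})\le\frac{\|r_i\|^2}{2\mu\eta^2}.$$

3) Algorithm 1 satisfies $\|r_{i,t}\|\le D$ and $\|z_{i,t}-z_{i,s}\|\le D$ for all $i,s,t$.

**Proof:** 1) The projection is nonexpansive, and $1-2\eta\mu+\eta^2L^2=1-\kappa^{-2}\le\rho^2$. The point $x_t^*-\eta F_t(x_t^*)$ projects to $x_t^*$, so it is the fixed point.

2) The cost is $\mu$-strongly convex in $x_i$, and $\langle z_i-x_i,y-x_i\rangle\le0$ for $y\in\mathcal M_i$. Hence
$$J_{i,t}(x)-J_{i,t}(y,x_{-i})\le\eta^{-1}\langle r_i,x_i-y\rangle-\tfrac\mu2\|x_i-y\|^2\le\frac{\|r_i\|^2}{2\mu\eta^2}.$$

3) Strong monotonicity gives $\operatorname{diam}\mathcal M_i\le2G/\mu$. The closed $\eta G$-neighborhood of $\mathcal M_i$ is therefore convex with diameter at most $D$, and it contains the $i$-th block of every $\Phi_s(z)$. A ramp moves $z_i$ along the segment to an average of such blocks, so $z_i$ never leaves this set. □

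The analysis treats one level $k$ at a time. Let $\ell_{i,t}$ be the level of player $i$ in round $t$. Let $U_n$ and $U_n'$ be the two halves of the $n$-th epoch of level $k$, and let $W_n$ be the union of epochs $n$ and $n+1$. Only windows $W_n\subseteq[0,T)$ are considered. Each round lies in at most two of them.

On $W_n$, the players fall into four groups:

- the *fast* players $A$, whose level is below $k$ throughout;
- the *regular* players $B$, whose level is $k$ throughout and who ramp in both epochs;
- the *slow* players, whose level is above $k$ throughout;
- the remaining *exceptional* players, whose number is $e_n$.

Let $O$ be the set of slow and exceptional players, and let $g_B$ stack the directions used by $B$ in epoch $n$. Define
$$\omega_n=\max_{s,t\in W_n}\sup_z\|\Phi_s(z)-\Phi_t(z)\|,\qquad\beta_n=\max_{s,t\in W_n}\|z_{O,s}-z_{O,t}\|,$$
$$\xi(s,t)=\omega_n+\beta_n+\|r_{A,s}\|+\|r_{A,t}\|.$$
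Let $Y_l$ be the sum of $\|g_i\|^2$ over all level-$l$ ramps, of all players, that begin before round $T$. We repeatedly use the convexity bound
$$(\lambda u+v)^2\le\lambda u^2+v^2/(1-\lambda),\qquad 0\le\lambda<1.\tag{2}$$

The next lemma shows that the regular players perform a perturbed contraction. The *motion* of the fast players does not enter the perturbation, only their residual does.

**Lemma 2:** Under Assumption 2, for $s,s'\in U_n$ and $t\in U_n'\cup U_{n+1}$,
$$\|r_{B,s}-r_{B,s'}\|\le\xi(s,s')/\sqrt\gamma,\tag{3}$$
$$\|r_{B,t}\|\le\theta_t\|r_{B,s}\|+2\|r_{B,s}-g_B\|+\xi(s,t)/\sqrt\gamma,\tag{4}$$
where $\theta_t=1$ on $U_n'$ and $\theta_t=1-\gamma/2$ on $U_{n+1}$. Moreover,
$$\sum_n(\omega_n^2+\beta_n^2)\le\frac{D^2V_T}{4G}+D^2\sum_ne_n+8\sum_{l>k}M^{k-l}Y_l.\tag{5}$$

**Proof:** For any $s,t\in W_n$, put $\tilde z=z_t-z_s$ and $\tilde r=r_t-r_s$. Since $\tilde z-\tilde r=\Phi_t(z_t)-\Phi_s(z_s)$, Lemma 1 gives $\|\tilde z-\tilde r\|\le\rho\|\tilde z\|+\omega_n$. Keep only the blocks of $A\cup B$ on the left, and separate $\tilde r_A$ and $\tilde z_O$ by the triangle inequality. This yields
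$$\big(\|\tilde z_A\|^2+\|\tilde z_B-\tilde r_B\|^2\big)^{1/2}\le\rho\big(\|\tilde z_A\|^2+\|\tilde z_B\|^2\big)^{1/2}+\xi(s,t).$$
Square this using Eq. (2), and cancel the terms in $\tilde z_A$, which is allowed because $\rho<1$. Since $\sqrt\rho\le1-\gamma/2$, it follows that
$$\|\tilde z_B-\tilde r_B\|\le(1-\gamma/2)\|\tilde z_B\|+\xi(s,t)/\sqrt\gamma.\tag{6}$$

If both rounds lie in $U_n$, then $\tilde z_B=0$, which gives Eq. (3). If $s\in U_n$ and $t\in U_n'\cup U_{n+1}$, then $\tilde z_B=-\lambda g_B$ for some $\lambda\in[0,1]$, and $\lambda=1$ when $t\in U_{n+1}$. Write
$$r_{B,t}=(r_{B,s}-g_B)+(1-\lambda)g_B-(\tilde z_B-\tilde r_B).$$
By Eq. (6),
$$\|r_{B,t}\|\le\|r_{B,s}-g_B\|+(1-\lambda\gamma/2)\|g_B\|+\xi(s,t)/\sqrt\gamma.$$
Since $\|g_B\|\le\|r_{B,s}\|+\|r_{B,s}-g_B\|$, Eq. (4) follows.

Two gradients of one player differ by at most $2G$. Thus $\omega_n^2$ is at most $2\eta^2G$ times the part of $V_T$ accrued within $W_n$. Therefore $\sum_n\omega_n^2\le4\eta^2GV_T\le D^2V_T/(4G)$.

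Each exceptional player contributes at most $D^2$ to $\beta_n^2$. By the Cauchy–Schwarz inequality, the slow players contribute at most $4h_k$ times the sum of their squared one-round increments in $W_n$. The squared increments made at level $l$ sum to at most $Y_l/h_l$ over the whole horizon. Summing over $n$ proves Eq. (5). □

Define the normalized energy of level $k$ by
$$E_k=\frac1{h_k}\sum_{t<T}\ \sum_{i:\ell_{i,t}=k}\|r_{i,t}\|^2,$$
and let $d_k$ be the total number of descents from level $k$ before round $T$.

**Lemma 3:** Under Assumption 2, let $M=\lceil2^{20}\kappa^6\rceil$ and $m=N+\lceil V_T/G\rceil$. Then, for every $k$, Algorithm 1 satisfies $E_k\le MmD^2/8$ and $d_k\le m/8$.

**Proof:** Put $\bar E=\max_kE_k$, which is finite. Each descent from level $k$ ends a stay that contributes at least $MD^2$ to $E_k$. Hence
$$d_k\le\bar E/(MD^2).\tag{7}$$

Fix $k$, write $h=h_k$, and set
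$$\delta_n^2=4\Big(\omega_n^2+\beta_n^2+\frac2h\sum_{t\in W_n}\|r_{A,t}\|^2\Big).$$
The mean of $\xi(s,t)^2$ over the product of any two half-epochs of $W_n$ is at most $\delta_n^2$. By line 3, each $g_i$ averages at least $h/2$ rounds of $U_n$. Jensen's inequality for each player, followed by Eq. (3), gives
$$\|r_{B,s}-g_B\|^2\le\frac2h\sum_{s'\in U_n}\|r_{B,s}-r_{B,s'}\|^2\le\frac2{h\gamma}\sum_{s'\in U_n}\xi(s,s')^2 .$$

Take root mean squares in Eq. (4), with $(s,t)$ ranging over $U_n\times U_{n+1}$ or over $U_n\times U_n'$. The last two terms contribute at most $(2\sqrt2+1)\delta_n/\sqrt\gamma\le4\delta_n/\sqrt\gamma$.

Let $a_n$ and $a_n'$ be the means of $\sum_{i:\ell_{i,t}=k}\|r_{i,t}\|^2$ over $U_n$ and $U_n'$. A player that is at level $k$ at some round of $W_n$ is regular or exceptional. Squaring with Eq. (2) therefore gives
$$a_{n+1}\le(1-\gamma/2)a_n+\zeta_n,\qquad a_n'\le2a_n+\zeta_n,\qquad\zeta_n:=32\delta_n^2/\gamma^2+e_nD^2.\tag{8}$$
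We have $a_0\le ND^2$. At most three half-epochs at the end of the horizon are not covered by Eq. (8), and each contributes at most $ND^2$. Summing, and using $\gamma\le1/2$, yields
$$E_k\le\frac8\gamma\Big(ND^2+\sum_n\zeta_n\Big).\tag{9}$$

It remains to bound the perturbations. Under Algorithm 1, an exceptional player moves between levels $k-1$ and $k$, or between $k$ and $k+1$, within $W_n$. For one player, climbs and descents between two adjacent levels alternate. With Eq. (7), this gives
$$D^2\sum_ne_n\le2D^2(2N+2d_k+2d_{k+1})\le4ND^2+8\bar E/M.$$
Jensen's inequality gives $Y_l\le2E_l$. For the fast players,
$$\sum_n\frac2h\sum_{t\in W_n}\|r_{A,t}\|^2\le4\sum_{l<k}M^{l-k}E_l.$$
Since $\sum_{j\ge1}M^{-j}\le2/M$, these bounds and Eq. (5) give $\sum_n\delta_n^2\le16mD^2+192\bar E/M$. Substituting into Eq. (9),
$$E_k\le8\gamma^{-3}\big(514\,mD^2+6146\,\bar E/M\big)\le2^{16}\kappa^6mD^2+2^{19}\kappa^6\bar E/M\le\frac{MmD^2}{16}+\frac{\bar E}2.$$
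Taking the maximum over $k$ gives $\bar E\le MmD^2/8$. Eq. (7) then gives $d_k\le m/8$. □

Lemma 3 holds whatever the delays are. A player's own delays enter only through the levels that it visits.

**Theorem 1:** In the uncoupled model under Assumption 2, let all players run Algorithm 1 with $M=\lceil2^{20}\kappa^6\rceil$. Put $C=56M^2\kappa^4G^2/\mu$. For all delays, every horizon $T$ and $m=N+\lceil V_T/G\rceil$,
$$R^{\rm br}_{i,T}\le C\,\Lambda_i(m)\quad\text{for every }i,\qquad\qquad\sum_iR^{\rm ne}_{i,T}\le16\kappa^4C\sum_j\Lambda_j(m).\tag{10}$$

**Proof:** We show that
$$\sum_{t<T}\|r_{i,t}\|^2\le7M^2D^2\Lambda_i(m).\tag{11}$$
If $m>T$, then $\Lambda_i(m)\ge T$ and Eq. (11) follows from Lemma 1. So assume that $m\le T$. By Lemma 3 and Eq. (1), the rounds at level 0 contribute at most $MD^2\Lambda_i(m)/8$.

Consider a stay of player $i$ at level $k\ge1$. If it contains no ramp, it has fewer than $3h_k$ rounds. Otherwise, consider the start of its last ramp. At that moment the available squared residuals of the stay sum to less than $Mh_kD^2$, and at most $h_k/2$ residuals are missing. At most $2h_k$ further rounds belong to the stay. In both cases the stay contributes at most $(M+3)h_kD^2$.

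Let $u_k$ be the number of climbs of player $i$ from level $k$. The player has at most $u_{k-1}+u_k$ stays at level $k\ge1$. All these stays together contribute at most
$$(M+3)(M+1)D^2\sum_{k\ge0}h_ku_k.$$

Give each climb from level $k$ the weight $h_k$. By line 3, it ends a stay whose backlog exceeds half this weight. Stays are disjoint, so the $m$ heaviest climbs, or all of them if there are fewer, weigh at most $2\Lambda_i(m)$ in total.

If other climbs remain, let $h^*$ be the $m$-th largest weight, so that $mh^*\le2\Lambda_i(m)$. Lemma 3 gives $u_k\le1+d_{k+1}\le m$ for every $k$. The remaining climbs therefore weigh at most
$$mh^*(1+M^{-1}+M^{-2}+\cdots)\le4\Lambda_i(m).$$
Thus $\sum_kh_ku_k\le6\Lambda_i(m)$. Since $M/8+6(M+3)(M+1)\le7M^2$, Eq. (11) holds. Lemma 1.2) now gives the first bound in Eq. (10).

For the second bound, contraction gives $\|z_t-z_t^*\|\le\|r_t\|/\gamma$. The map $z\mapsto z-\Phi_t(z)$ is 2-Lipschitz and vanishes at $z_t^*$. Applying Lemma 1.2) at the point $(z_{i,t},z^*_{-i,t})$ bounds the $t$-th term of $R^{\rm ne}_{i,T}$ by $2\|z_{i,t}-z^*_{i,t}\|^2/(\mu\eta^2)$. Summing over $i$ and $t$ and using Eq. (11) completes the proof. □

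**Remark 2:** Algorithm 1 uses neither $N$, $T$, $V_T$ nor any bound on the delays. It is deterministic, so the costs and delays may be chosen adaptively. In a fixed game, player $i$ has regret at most $CN\tau_{i,\max}$ over any horizon, even if some other players never receive feedback.

**Corollary 1:** In the networked model under Assumptions 1 and 2, the bounds in Eq. (10) are attained with each $\Lambda_i(m)$ replaced by $\Lambda_i(m)+2m\Delta$. In particular, for a fixed network, bounded delays and $V_T=\mathcal O(T^\theta)$ with $0\le\theta\le1$, both regrets are $\mathcal O(T^\theta)$.

**Proof:** Each player treats every gradient as arriving $\Delta$ rounds later than it does, and starts Algorithm 1 at round $\Delta$. It then knows $x_{i,t+\Delta}$ in round $t$ and sends it out. All players relay these announcements. From round $\Delta$ on, every estimate is exact, so the feedback is that of the uncoupled model.

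With the enlarged delays, the backlog of $[a,b)$ is at most $\sigma_i([a,b-\Delta))+\Delta$. Hence $\Lambda_i(m)$ grows by at most $m\Delta$. The first $\Delta$ rounds add at most $\Delta D^2$ to the left side of Eq. (11). □

The lower bounds are stated for normalized constants. Rescaling costs and decisions gives the same statements for any $\mu$, $G$ and $L\ge2\mu$, with the bounds multiplied by a universal constant times $G^2/\mu$.

**Theorem 2:** Fix any delays, two players $i\ne j$ and an integer $m\ge1$. Consider games with $\mathcal M_l=[-1,1]$ for all $l$ and $(\mu,L,G)=(3/4,3/2,2)$. For every algorithm, possibly randomized and aware of the delays, each of the following holds for some such game sequence.

1) $V_T\le mG$ and $\mathbb E R^{\rm br}_{i,T}\ge\Gamma_i(m)/2$.

2) $V_T\le mG$ and $\mathbb E R^{\rm ne}_{j,T}\ge\Gamma_i(m)/8$.

3) In the networked model with $m\Delta_{ij}\le T$: $V_T\le mG$ and $\mathbb E(R^{\rm br}_{i,T}+R^{\rm br}_{j,T})\ge m\Delta_{ij}/16$.

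4) In the uncoupled model with $\tau_{i,s}\equiv\infty$: the NE is constant and $\mathbb E R^{\rm br}_{j,T}\ge T/8$.

Parts 1) and 2) hold even for a central controller that receives the whole function $J_{l,s}$ at round $s+\tau_{l,s}$.

**Proof:** Take at most $m$ disjoint intervals $I_p$ and independent uniform signs $\chi_p$. Set $w_t=\chi_p$ on $I_p$ and $w_t=0$ elsewhere. Let
$$J_{i,t}=\tfrac12(x_i-w_t)^2,\qquad J_{j,t}=\tfrac12(x_j-x_i/2)^2,$$
and let $J_{l,t}=x_l^2/2$ for the other players. These games have the stated constants, $V_T\le2m=mG$, and $x^*_{i,t}=w_t$.

For 1) and 2), choose blind intervals attaining $\Gamma_i(m)$. For $t\in I_p$, no cost function that depends on $\chi_p$ is available, so $x_t$ is independent of $\chi_p$. Hence $\mathbb E(x_{i,t}-\chi_p)^2\ge1$ and $\mathbb E(x_{j,t}-\chi_p/2)^2\ge1/4$. Halving and summing gives both bounds.

For 3), choose $m$ intervals of length $\Delta_{ij}$. Information about $\chi_p$ originates at player $i$ and cannot reach $j$ during $I_p$. So again $\mathbb E(x_{j,t}-\chi_p/2)^2\ge1/4$. On the other hand,
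$$(x_j-\chi_p/2)^2\le2(x_j-x_i/2)^2+\tfrac12(x_i-\chi_p)^2,$$
and the right side is at most four times the sum of the two best-response regrets in that round.

For 4), take independent uniform signs $\chi,\chi'_0,\chi'_1,\dots$ and use instead
$$J_{i,t}=\tfrac12(x_i-\chi)^2,\qquad J_{j,t}=\tfrac12\big(x_j-\chi_t'(x_i-\chi)/2\big)^2.$$
The NE has $x_i=\chi$ and $x_j=0$ in every round. The decision $x_{i,t}$ is independent of $\chi$, and $\chi_t'$ is independent of $(x_t,\chi)$. Player $j$ therefore loses at least $\mathbb E(x_{i,t}-\chi)^2/8\ge1/8$ per round.

In each case, some realization of the signs attains the average. □

**Remark 3:** Suppose that the delays of player $i$ are in order and that $V_T\le mG$ with $m\ge N$. Theorem 1 gives $R^{\rm br}_{i,T}\le2C\,\Gamma_i(m)$. The bound in Theorem 2.1) involves only the cost of player $i$, so it also applies when that player is alone. One algorithm thus attains the single-player minimax order for all such players simultaneously.

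The other parts show the limits of this separation. By 2), it fails for the NE regret, and the order $T^\theta$ in Corollary 1 cannot be improved. By 3), the network term cannot be removed for all players. By 4), the path length of the NE cannot replace $V_T$ in the first bound of Eq. (10).

For out-of-order delays, $\Lambda_i$ can be much larger than $\Gamma_i$, for instance when every second gradient is lost. The following variant nearly closes this gap.

**Algorithm 2** Sparse-feedback variant with a known integer budget $m$

Replace lines 3–5 of Algorithm 1 as follows. If $\mathcal T\cap[b,c)$ is nonempty, ramp as in line 5. Otherwise the epoch *fails*, and the state is kept. At the $m$-th failure of a stay, climb. There are no descents.

**Theorem 3:** In the uncoupled model under Assumption 2, let $N+V_T/G\le m\le T$ and $0<\varepsilon\le1/2$. Put $K=2^{18}N^2\kappa^6$ and $M=\lceil K^{1/\varepsilon}\rceil$. If all players run Algorithm 2, then for all delays and every $i$,
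$$R^{\rm br}_{i,T}\le\frac{16M^2\kappa^4G^2}{\mu}\,\Gamma_i(m)\Big(\frac{\Gamma_i(m)}m\Big)^{\varepsilon}.$$

**Proof:** The proofs of Lemmas 1 and 2 apply unchanged. Since $g_i$ may now rest on a single round, we replace means by maxima. Let $Q_{-1}=0$ and
$$Q_k=\sum_{I}\ \max_{t\in I,\,t<T}\ \sum_{i:\ell_{i,t}\le k}\|r_{i,t}\|^2,$$
where $I$ ranges over the level-$k$ epochs that meet $[0,T)$.

Fix $k$ and put $\xi_n=\max_{s,t\in W_n}\xi(s,t)$. Applying Eq. (3) to each player gives $\|r_{B,s}-g_B\|\le\sqrt{N/\gamma}\,\xi_n$. The last two terms of Eq. (4) are then at most $3\sqrt{N/\gamma}\,\xi_n$. So Eq. (8) holds with $\delta_n^2=N\xi_n^2$, when $a_n$ and $a_n'$ denote maxima instead of means. As in Eq. (9),
$$Q_k\le Q_{k-1}+\frac8\gamma\Big(ND^2+\sum_n\zeta_n\Big).$$

There are at most $Nm$ failures at level $k$, and at most $2N$ climbs into or out of it. Hence $\sum_ne_n\le2Nm+4N\le4Nm$. Also $Y_l\le NQ_l$ and $\sum_n\max_{t\in W_n}\|r_{A,t}\|^2\le2Q_{k-1}$. Put
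$$S_k=mD^2+Q_{k-1}+\sum_{l>k}M^{k-l}Q_l.$$
Using $\xi_n^2\le3(\omega_n^2+\beta_n^2+4\max_{t\in W_n}\|r_{A,t}\|^2)$ and Eq. (5), we obtain $\sum_n\delta_n^2\le24N^2S_k$. Consequently,
$$Q_k\le Q_{k-1}+8\cdot770\,\gamma^{-3}N^2S_k\le KS_k/4.$$

The number $\bar Q=\sup_kK^{-k}Q_k$ is finite, because $Q_k\le TND^2$. Since $M\ge K^2$, the last display gives
$$\bar Q\le KmD^2/4+\bar Q/4+\bar Q/2.$$
Thus $Q_k\le K^{k+1}mD^2$ for every $k$.

Let $k$ be the final level of player $i$, and put $y=\Gamma_i(m)/m\ge1$. If $k\ge1$, the player failed $m$ times at level $k-1$. The first halves of those epochs are disjoint blind intervals, so $h_{k-1}\le y$. In all cases, $h_k\le My$ and $K^k\le h_k^\varepsilon$. The player's level never exceeds $k$, so
$$\sum_{t<T}\|r_{i,t}\|^2\le2h_kQ_k\le2K(My)^{1+\varepsilon}mD^2\le2M^2D^2\,\Gamma_i(m)\,y^\varepsilon.$$
Lemma 1.2) completes the proof. □

## 3 An illustrative example

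This section applies the bounds to a Cournot market modeled on the electricity example of Ref. [7]. No numerical experiment is reported. Five producers choose outputs in compact intervals, with costs
$$J_{i,t}(x)=c_ix_i^2+b_{i,t}x_i-x_i\Big(p_t-x_i-\tfrac14\sum_{j\ne i}x_j\Big),\qquad (c_1,\dots,c_5)=(6,4,5,6,3).$$
By Gershgorin's theorem, one may take $\mu=7$ and $L=15$. Suppose that the sequences $b_{i,t}$ and $p_t$ are bounded and have total variation $\mathcal O(T^{1/2})$. Table 1 lists the guarantees of Theorem 1, which hold together in a single run.

**Table 1** Best-response regret under five delay profiles

| Producer | Delays | Regret |
|---|---|---|
| 1 | always one round | $\mathcal O(T^{1/2})$ |
| 2 | $\tau_{2,s}=\lceil(s+1)^{1/4}\rceil$ | $\mathcal O(T^{3/4})$ |
| 3 | one round, except for one outage of $T^{2/3}$ rounds whose gradients arrive at its end | $\mathcal O(T^{2/3})$ |
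| 4 | one round, except that $T^{1/2}$ gradients are lost | $\mathcal O(T^{1/2})$ |
| 5 | no feedback | $\mathcal O(T)$ |

For $m$ of order $T^{1/2}$, each entry has the order of $\Gamma_i(m)$. By Theorem 2, none can be improved over the class of games with this variation budget. Any bound in terms of the group's largest or total delay is vacuous here, yet producer 1 keeps its delay-free rate.

## 4 Conclusions

In a Lipschitz, strongly monotone online game, heterogeneous delays need not spread from one player's best-response regret to another's. Given a common clock and exact time-stamped gradients, an uncoupled algorithm bounds each player's regret through its own delays, with the single-player minimax order when those delays are in order and the variation budget is of order at least $N$. The constants, of order $\kappa^{16}$ in the best-response bound of Theorem 1, are large and have not been optimized. It remains open whether $\varepsilon=0$ is attainable in Theorem 3, and whether the clock or the time stamps can be dispensed with.
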